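# Value of the First Click in Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine that sells clicks has to learn click-through rates while it allocates its slots. Li, Mahdian and McAfee propose to sort ads by expected value plus a *value of learning*, using a bonus that is zero until an ad is clicked and positive afterwards. We ask when in the life of an ad the value of learning arises, and show that up to a constant factor all of it arises before the first click. Once every ad has been clicked, the auction with no bonus keeps a fraction $\ln 2-\varepsilon$ of the full-information welfare, less a bounded number of clicks per ad. For equal slots its worst-case long-run fraction is exactly $0.8598\ldots$. Before the first click, no bonus computed from an ad's own data suffices: with $m$ slots, every such rule can lose a factor $\Omega(\log m/\log\log m)$. A trial schedule fixed in advance does suffice. It gives a constant-factor approximation to the Bayes-optimal policy for arbitrary independent priors and arbitrary position biases.

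## 1 Introduction

In a pay-per-click auction, the worth of an impression depends on a click probability that can be measured only by showing the ad. The slots on a page differ in how much attention they receive. A slot therefore determines both how much an ad earns and how quickly the search engine learns about it.

Li, Mahdian and McAfee [14] suggest handling this by adding a value of learning to the score of each ad. Their ideal is the Gittins index. Their practical substitute multiplies the estimated click rate by $1+C/\sqrt c$, where $c$ is the number of clicks so far. This bonus is spent entirely on ads that have been clicked, since any other ad has score zero. Is that the part of an ad's life in which exploration matters? We answer in three steps.

First, after the first click a bonus can gain only a constant factor. If the counters of the mechanism in [14] start at the first click, then even with $C=0$ it earns nearly $\ln 2$ times the welfare of an auctioneer who knows all click rates. The additive loss is a constant number of clicks per ad, independent of the horizon, the slots and the rates. For equal slots we find the exact long-run ratio.

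Second, the search for first clicks need not be adaptive. Run a fixed trial schedule, discard the ads that were not clicked, and rank the rest with no bonus and no prior. Either this policy or ranking by prior means is within a factor 64 of the Bayes-optimal policy. This remains true if the optimal policy is told the exact click rate of each ad at its first click.

Third, the trial cannot be replaced by a score. There are markets in which every rule that sorts ads by their own data loses an unbounded factor, even if the rule is tailored to the market. Sorting by Gittins indices can lose a factor $\Omega(\sqrt m)$.

**Previous Work.** The Gittins rule is known not to be optimal in general with several plays per round [15]. For equal slots and a finite horizon, Farias and Madan [5] give an 8-approximation, which Guha and Munagala [9] improve to $2+\varepsilon$. Goel, Khanna and Null [8] give a horizon-free constant factor for one slot. Unequal slots resemble machines of different speeds, which Dunn and Glazebrook [4] study in the limit of vanishing discounting. We know of no earlier constant factor for unequal slots. Our constant is not optimized, and for equal slots it is weaker than that of [9].

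Regret bounds for upper confidence rules in auctions and position models [6, 13] grow with the horizon and the number of ads. They give no multiplicative guarantee when most ads cannot be tested. Greedy rules can have linear regret [1], but do well when many arms are nearly optimal [2, 12]. From [2, 12] we take the idea of treating the loss of a good arm as a ruin problem. Our bounds need no assumption on the number of good ads. Hummel and McAfee [11] show that exploration is worth very little for a well-observed ad facing random competition.

Our benchmark is a relative of the optimistic Gittins index [10], in which the rate is revealed after the first impression. Comparing an adaptive policy with an independent non-adaptive run is a technique from stochastic probing [3]. The charging argument for our schedule is that of [7], and running minima of indices appear in [16].

## 2 Model and Notations

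We use the separable model of [14]. There are $n$ ads and $m$ slots, with position biases $1\ge\gamma_1\ge\dots\ge\gamma_m>0$. Ad $i$ has value $v_i>0$ per click and clickability $\lambda_i\in[0,1]$. We write $q_i=v_i\lambda_i$.

In round $t=1,2,\dots$ a policy matches ads to slots. The resulting *allocation* is the vector $y(t)$, where $y_i(t)$ is the bias of the slot of ad $i$, or 0 if the ad is not shown. Given the clickabilities and the past, the ads are clicked independently with probabilities $y_i(t)\lambda_i$. The *welfare* of the round is $w_t=\sum_i y_i(t)q_i$, the expected value of its clicks. As in the simulations of [14], bids are taken to be values. We make no claims about incentives.

Let $\Gamma(k)=\gamma_1+\dots+\gamma_{\min(k,m)}$. For a finite family $z$ of non-negative weights, sorting attains

$$f(z):=\max_y\sum_i y_iz_i=\int_0^\infty\Gamma\big(\#\{i:z_i>u\}\big)\,du. \tag{1}$$

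Since $\Gamma$ is non-decreasing and concave, $f$ is monotone and submodular in the set of weights present. For a set $D$ of ads, $f(D)$ means $f((q_i)_{i\in D})$.

We use two standard inequalities. By *Ville's inequality*, a non-negative supermartingale started at $M$ ever reaches $z$ with probability at most $M/z$. By *Chebyshev's inequality*, a non-decreasing and a non-increasing function of the same random variable have non-positive covariance.

## 3 Efficiency after the first click

In this section the clickabilities are arbitrary fixed numbers, and every ad has been clicked once before round 1. Put $f^*=f(q)$ and $V=\sum_i v_i$. Let $c_i(t)$ be one plus the number of clicks on ad $i$ in rounds $1,\dots,t-1$. Let $x_i(t)=\sum_{u<t}y_i(u)$ be its *exposure*, called cumulative expected clicks in [14].

The mechanism of [14] adds $C\sqrt{\hat\lambda_i/x_i}$ to the estimate $\hat\lambda_i=c_i/x_i$. We cap the sum at 1, so that ads are sorted by

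$$s_i(t)=v_i\min\Big\{1,\ \frac{c_i(t)+C\sqrt{c_i(t)}}{x_i(t)}\Big\}, \tag{2}$$

with $s_i=v_i$ when $x_i=0$. Apart from the cap, our only change is that impressions up to the first click are not counted. The case $C=0$ is the auction without exploration.

We first bound how low a score can fall, under any policy. Let $\ell_i=\inf_t s_i(t)$, let $a=1+C$, and let $\psi(R)=(1-e^{-R})/R$, which decreases from 1 to 0 on $(0,\infty)$. Suppose $\lambda_i>0$, fix $R>0$, and put $\theta=\lambda_i\psi(R)$. An impression of bias $y$ multiplies $\exp(-R(c_i+C-\theta x_i))$ in expectation by

$$\big(1-y\lambda_i(1-e^{-R})\big)e^{R\theta y}=(1-R\theta y)e^{R\theta y}\le1 .$$

This process is therefore a supermartingale. It starts at $e^{-aR}$, and it exceeds 1 whenever $s_i<v_i\theta$. Ville's inequality and continuity in $R$ give

$$\Pr[\ell_i\le q_i\psi(R)]\le e^{-aR}. \tag{3}$$

Thus $\ell_i/q_i$ stochastically dominates $\psi(R)$ for an exponential variable $R$ of rate $a$. By Frullani's integral,

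$$E[\ell_i]\ge q_i\int_0^\infty ae^{-aR}\,\frac{1-e^{-R}}R\,dR=\rho_C\,q_i,\qquad \rho_C:=a\ln\Big(1+\frac1a\Big). \tag{4}$$

Here $\rho_0=\ln2$, and $\rho_C$ increases to 1. Inequality (4) is trivial if $\lambda_i=0$.

It remains to control overestimated ads. Such an ad may descend through many slots and displace a better ad in each. The next theorem shows that the cost nevertheless does not grow with the number of slots.

**Theorem 1.** *For every $C\ge0$ and $\varepsilon>0$ there is a constant $K$, depending on nothing else, such that sorting by (2) gives, for every $T$,*

$$E\sum_{t\le T}w_t\ \ge\ (\rho_C-\varepsilon)\,Tf^*-KV .$$

*Proof.* It suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/4$. Let $S_t=E f(s(t))$. Evaluating the allocation that is optimal for $q$ and using (4) gives $S_t\ge\rho_Cf^*$.

Define
$$Z_i=\sup_t\big(c_i+C\sqrt{c_i}-(1+\varepsilon)\lambda_ix_i\big)\ge1 .$$
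With $r=\varepsilon/3$ we have $C\sqrt c\le rc+C^2/(4r)$ and $(1+r)^2\le1+\varepsilon$. Hence

$$Z_i\le(1+r)\sup_t\big(c_i-(1+r)\lambda_ix_i\big)+C^2/(4r).$$

Since $e^r-1\le r+r^2$, the process $\exp(r(c_i-(1+r)\lambda_ix_i))$ is a supermartingale. So the last supremum exceeds $1+z$ with probability at most $e^{-rz}$. It follows that $E[3Z_i\ln(3Z_i/\varepsilon)]\le K_0$ for some $K_0\ge1$ that depends only on $\varepsilon$ and $C$.

In every round,

$$\frac{s_i}{v_i}-(1+\varepsilon)\lambda_i\le\min\Big\{1,\frac{Z_i}{x_i}\Big\}\le\frac{3Z_i}{x_i+2}.$$

Consider a window of $L$ consecutive rounds starting at $t_0$. Let $X_i$ be the exposure that ad $i$ receives in it, and put $u_i=X_i/(x_i(t_0)+1)$. For $0\le y\le1$ we have $\frac y{x+2}\le\ln\frac{x+1+y}{x+1}$. Summing over the window gives

$$\sum_t y_i(t)\big(s_i(t)-(1+\varepsilon)q_i\big)\le3v_iZ_i\ln(1+u_i)\le\varepsilon v_iu_i+3v_iZ_i\ln(3Z_i/\varepsilon).$$

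The last step uses $\ln z\le z-1$ at $z=\varepsilon(1+u_i)/(3Z_i)$.

Now $v_iu_i\le s_i(t_0)X_i$. Also $\sum_i s_i(t_0)X_i\le Lf(s(t_0))$, because $X$ is a sum of $L$ allocations. Sum over $i$ and take expectations:

$$\sum_{t=t_0}^{t_0+L-1}S_t\ \le\ (1+\varepsilon)\sum_{t=t_0}^{t_0+L-1}Ew_t+\varepsilon LS_{t_0}+K_0V. \tag{5}$$

To use (5) we need an early round in which $S_t$ is small. Let $U_k=\min_{t\le2^k}S_t$, so that $U_0\le V$. Applying (5) at the minimizing round with $L=2^k$ gives

$$U_{k+1}\le(1+\varepsilon)f^*+\varepsilon U_k+K_0V/2^k .$$

By induction, $U_k\le2f^*+4K_0V/2^k$.

If $\varepsilon T\ge1$, choose $k$ with $\varepsilon T/2<2^k\le\varepsilon T$. Then some $t_0\le\varepsilon T$ has $S_{t_0}\le2f^*+8K_0V/(\varepsilon T)$. Apply (5) to rounds $t_0,\dots,T$:

$$(1-\varepsilon)\rho_CTf^*\le(1+\varepsilon)E\sum_{t\le T}w_t+2\varepsilon Tf^*+9K_0V .$$

Since $w_t\le f^*$, this is the desired bound. If $\varepsilon T<1$, then $Tf^*\le V/\varepsilon$. So $K=\max\{9K_0,1/\varepsilon\}$ works in both cases. ∎

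This argument credits an ad with its lowest score, although an ad that survives earns its true value. For equal slots we can account for the difference exactly.

**Theorem 2.** *If all slots have the same bias, sorting by (2) gives $\liminf_t Ew_t\ge\rho^*_Cf^*$, where*

$$\rho_C^*=1-\max_{R>0}\,e^{-(1+C)R}\big(1-\psi(R)\big).$$

*For $C=0$ and every $m$, the constant $\rho_0^*=0.8598\ldots$ is best possible.*

*Proof.* Let $\gamma$ be the common bias. Assume $n>m$, since otherwise every ad is always shown. Draw in advance an infinite sequence of click outcomes for each ad, to be used one per impression. In this proof $\ell_i$ is the infimum of the score along the whole sequence. These variables are independent and satisfy (3). Almost surely, the score converges to $q_i$ along the sequence.

Let $p_i$ be the $m$-th largest of the $\ell_j$ with $j\ne i$, and let $I$ be the set of ads shown infinitely often. Every displayed ad has score at least $p_i$. Hence $q_j\ge p_i$ for all $j\in I$ and all $i$.

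We claim that if $\ell_i>p_i$, then $i$ is shown in all late rounds. The $(m+1)$-st highest score never increases, because only the top $m$ scores change in a round. If $i$ were left out infinitely often, that score would always be at least $\ell_i$. Every $j\in I$ would then have $\ell_j\ge\ell_i>p_i$. At most $m-1$ ads other than $i$ have this property, so the late rounds could not be filled without $i$. This contradiction proves the claim.

Let $O$ consist of $m$ ads with the largest $q_i$. Pair each missing ad of $O$ with a displayed ad outside $O$. In all late rounds,

$$f^*-w_t\le\gamma\sum_{i\in O}(q_i-p_i)^+\,\mathbf 1\{\ell_i\le p_i\}.$$

Condition on $p_i$, which is independent of $\ell_i$. If $p_i=q_i\psi(R)\in(0,q_i)$, then by (3) the $i$-th summand has expectation at most $q_i(1-\psi(R))e^{-aR}$. Otherwise it vanishes almost surely. Fatou's lemma gives the lower bound.

For tightness, take $\gamma=1$ and $C=0$, and fix $R$. For small $\lambda>0$ put
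$$\theta=-\frac{\ln\big(1-\lambda(1-e^{-R})\big)}{\lambda R},$$
which tends to $\psi(R)<1$ as $\lambda\to0$. Take $m$ ads of clickability 1 and value $\theta$, whose scores always equal $\theta$. Add $m$ ads of clickability $\lambda$ and value $1/\lambda$, so that $f^*=m$.

An ad of the second kind is dropped forever once $Y=c-\theta\lambda x$ is negative. Along its sequence, $e^{-RY}$ is a martingale. Stopped when $Y$ first becomes negative, it is at most $e^{R\theta\lambda}$, and it tends to 0 if it is never stopped. By optional stopping, $Y$ becomes negative with probability at least $e^{-R(1+\theta\lambda)}$. Therefore
$$\limsup_t Ew_t\le m\big(1-(1-\theta)e^{-R(1+\theta\lambda)}\big).$$
Let $\lambda\to0$ and optimize over $R$. The optimum is near $R=0.77$. ∎

For $C=0$, the best constant in Theorem 1 thus lies between $\ln 2$ and $\rho_0^*$. We leave its value open.

The constant $K$ in Theorem 1 is large. To get explicit constants in the next section, we use a rule that is more pessimistic still. The *low-water ranking* takes $C=0$ and sorts by $\underline s_i(t)=\min_{u\le t}s_i(u)$.

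**Theorem 3.** *Let $\kappa=(\ln2)/e>0.2549$. For every $T$, the low-water ranking gives $E\sum_{t\le T}w_t\ge\kappa Tf^*-2V$.*

*Proof.* Put $B_i=v_i(c_i(T)+1)$, $B=\sum_iB_i$ and $Q=f(\underline s(T))$. Then $EB\le E\sum_{t\le T}w_t+2V$, and $EQ\ge f^*\ln2$ by (4). It suffices to show that $TQ\le eB$ on every sample path.

Regard round $t$ as the time interval $[t-1,t)$, during which scores are constant and exposures grow linearly. At all times $\underline s_ix_i\le B_i$, because $\min\{1,c/x\}(x+1)\le c+1$. Define

$$G(\tau)=\frac1B\int_{T-\tau}^Tf(\underline s)\,dt .$$

Let $z_i$ be the score of ad $i$ at time $T-\tau$, and let $X_i$ be the exposure it receives from then until $T$. Scores never increase. So for any $\eta\in(0,1]$, ad $i$ contributes to the integral at most

$$\int_0^{X_i}\min\Big\{z_i,\frac{B_i}x\Big\}dx\le\eta z_iX_i+\int_{\eta z_i}^{z_i}\frac{B_i}u\,du=\eta z_iX_i+B_i\ln\frac1\eta .$$

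Moreover $\sum_iz_iX_i\le\tau f(z)=\tau BG'(\tau)$, except at finitely many $\tau$. Hence $G\le\eta\tau G'+\ln(1/\eta)$.

For $\tau\ge\tau_0:=B/Q$ we have $G\ge1$, and the choice $\eta=e^{1-G}$ gives $1/\tau\le e^{1-G}G'$. If $\tau_0<T$, integration yields $\ln(T/\tau_0)\le e^{1-G(\tau_0)}\le1$. In either case $T\le e\tau_0$. ∎

## 4 Value of the first click

We now start with no clicks, and draw the $\lambda_i$ independently from known priors. Ranking by prior means earns $f_0:=f((v_iE\lambda_i)_i)$ per round in expectation. Call a policy *informed* if it is told $\lambda_i$ as soon as ad $i$ is first clicked. An informed policy can imitate any ordinary policy, including the Bayes-optimal one.

**A trial schedule.** Fix a length $L$. A triple $(i,j,t)$ with $t\le L$ stands for an impression of ad $i$ in slot $j$ in round $t$. The *worth* of a collection of impressions is $Ef(D)$, where $D$ is the set of ads that they cause to be clicked. By (1), worth is monotone and submodular.

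Two triples *conflict* if they have the same round and share an ad or a slot. Starting from the empty schedule, repeatedly add the non-conflicting triple that increases the worth most, until none is left. From now on, $D$ is the set of ads clicked under this schedule and $F=Ef(D)$.

Under a fixed schedule the count in (1) is a sum of independent Bernoulli variables. So for finitely supported priors, the construction takes a number of arithmetic operations polynomial in $n$, $m$, $L$ and the support sizes.

One further impression of ad $i$ with bias $\gamma$ would increase the worth by $\gamma M_i$, where

$$M_i=E\big[\lambda_i\,\mathbf 1\{i\notin D\}\,(f(D\cup\{i\})-f(D))\big].$$

Repeat any allocation $y$ for $L$ rounds. Charge each of its triples $(i,j,t)$ to the first chosen triple that conflicts with it, possibly itself. When that triple was chosen, $(i,j,t)$ was available, and by submodularity its gain was at least $\gamma_jM_i$. Each chosen triple is charged at most twice, and the gains of the chosen triples sum to $F$. Therefore

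$$\sum_iy_iM_i\le2F/L\qquad\text{for every allocation }y. \tag{6}$$

This inequality lets us bound every adaptive policy by the one fixed schedule.

**Theorem 4.** *For every informed policy and all $t,L\ge1$,*

$$Ew_t\le f_0+\Big(3+\frac{2(t-1)}L\Big)F\qquad\text{and}\qquad Ew_t\le tf_0 .$$

*Proof.* Let
$$\xi_{it}(\lambda)=E\big[y_i(t)\,\mathbf 1\{i\text{ is unclicked before round }t\}\mid\lambda_i=\lambda\big].$$
Fix the coins of the policy, the other clickabilities, and the randomness that decides clicks on the other ads. These determine the biases $y'_1,y'_2,\dots$ that ad $i$ would receive if it were never clicked, and they are independent of $\lambda_i$. Thus
$$\xi_{it}(\lambda)=E\Big[y'_t\prod_{u<t}(1-y'_u\lambda)\Big],$$
which is non-increasing in $\lambda$. By Chebyshev's inequality, the unclicked ads contribute to $Ew_t$ the amount

$$\sum_iv_iE[\lambda_i\xi_{it}(\lambda_i)]\le\sum_iv_iE[\lambda_i]\,E[y_i(t)]\le f_0. \tag{7}$$

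Let $D^*$ be the set of ads clicked before round $t$. Then $Ew_t\le f_0+Ef(D^*)$. With $\xi_i=\sum_{u<t}\xi_{iu}$, we have
$$\Pr[i\in D^*\mid\lambda_i=\lambda]=\lambda\xi_i(\lambda)\le1 .$$
By (7), $Ef(D^*)\le E\sum_{i\in D^*}v_i\le(t-1)f_0$. This proves the second bound.

For the first bound, run the trial on an independent copy of the market. Let $g_i(\lambda)$ be the expected increase of $f$ when a weight $v_i\lambda$ is added to the weights of $D\setminus\{i\}$. This function is non-negative and non-decreasing. Pool the weights of $D$ and $D^*$. Monotonicity and submodularity give

$$Ef(D^*)\le F+\sum_iE[\lambda_i\,\xi_i(\lambda_i)\,g_i(\lambda_i)]. \tag{8}$$

Let $h_i(\lambda)$ be the probability that ad $i$ gets no click in the trial when its clickability is $\lambda$. This function is non-increasing. Different ads behave independently under a fixed schedule. So, suppressing arguments, we have $M_i=E[\lambda_ih_ig_i]$ and

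$$A_i:=E[(1-h_i)g_i]=E[f(D)-f(D\setminus\{i\})].$$

By submodularity, $\sum_iA_i\le F$.

Since $\lambda_i\xi_i\le1$, the $i$-th summand of (8) is at most $A_i+N_i$, where $N_i=E[h_i\xi_i\lambda_ig_i]$. We bound $N_i$ in two ways. Put $p_i=E[h_i]$. Chebyshev's inequality for the prior weighted by $h_i$ gives

$$p_iN_i\le E[h_i\xi_i]\,E[h_i\lambda_ig_i]\le E[\xi_i]\,M_i .$$

Chebyshev's inequality for the prior itself gives

$$(1-p_i)N_i\le E[1-h_i]\,E[g_i]\le A_i .$$

Adding these, $N_i\le E[\xi_i]M_i+A_i$. Finally, $E[\xi_i]\le\sum_{u<t}Ey_i(u)$, so (6) gives $\sum_iE[\xi_i]M_i\le2(t-1)F/L$. Substituting in (8) completes the proof. ∎

**The mechanism.** The *first-click policy* runs the trial and discards the ads outside $D$. It then applies the low-water ranking to $D$, starting from $c_i=1$ and $x_i=0$. It uses the priors only to draw up the schedule.

For a discount factor $\delta\in(0,1)$, put $H=1/(1-\delta)$. The *discounted welfare* of a policy is $(1-\delta)\sum_t\delta^{t-1}Ew_t$. This is the expected welfare of a random round whose index has mean $H$.

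**Theorem 5.** *For all values, position biases and independent priors:*

*(a) With $L=\lceil0.4H\rceil$, the better of the first-click policy and ranking by prior means earns at least $1/64$ of the discounted welfare of every informed policy.*

*(b) There is one policy that, for every $T$ simultaneously, earns in the first $T$ rounds at least $1/720$ of the expected welfare of every informed policy in those rounds.*

*Proof.* Let $P$ be the total expected welfare of the trial. Each ad in $D$ has earned a click, and the schedule is fixed in advance. Hence

$$E\sum_{i\in D}v_i\le P\le Lf_0. \tag{9}$$

Apply Theorem 3 conditionally on the clickabilities and on $D$. By (9), the first $T$ rounds after the trial earn at least $\kappa TF-2P$ in expectation.

(a) By summation by parts, the rounds after the trial contribute at least $\delta^L(\kappa F-2P/H)$ to the discounted welfare. The trial contributes at least $\delta^LP/H$. So the better policy earns at least

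$$W:=\max\{f_0,\ \delta^L(\kappa F-Lf_0/H)\}.$$

Both terms are known once the schedule is built, and they tell us which policy to run.

By Theorem 4, an informed policy earns at most $\min\{Hf_0,\ f_0+8F\}$. If $H\le64$, we are done. Otherwise $L\le0.42H$ and $\delta^{-L}\le e^{L/(H-1)}<1.54$. Then $\kappa F\le1.96\,W$, and so $f_0+8F<64\,W$.

(b) Use epochs with $L=1,2,4,\dots$. In each epoch, rank by prior means for $L$ rounds, run the trial of length $L$, and run the low-water ranking on its clicked ads for $L$ rounds. Ignore all data from earlier epochs. An epoch earns at least $Lf_0$. By (9), it also earns at least
$$Lf_0+P+(\kappa LF-2P)\ge\kappa LF .$$

For $T\ge3$, the last completed epoch has $L>T/12$. By Theorem 4, an informed policy earns at most $12Lf_0+180LF$ in $T$ rounds, and $12+180/\kappa<720$. For $T\le2$, an informed policy earns at most $3f_0$, while our first round earns $f_0$. ∎

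In particular, free and exact knowledge of each rate from the first click onwards raises the optimal welfare by at most a constant factor.

## 5 Limits of sorting by value of learning

The trial schedule depends on the whole population of ads. We now show that it cannot be replaced by a number attached to each ad.

A *score rule* gives each ad a score determined by its value, its prior, and its own record of slots and clicks. It fills the slots in order of score, breaking ties uniformly at random. The scoring function may be chosen with full knowledge of the market and of $\delta$. This covers the mechanism of [14], Gittins indices, and the optimal bids that [14] derives for a fixed price distribution. It does not cover scores that are randomized or that depend on the round number.

The Gittins index shows what goes wrong. Take one slot of bias 1 and $k^2$ slots of bias $1/k$, and let $H\ge k+1$. A *safe* ad has value $1/2$ and clickability 1. A *risky* ad has value 1, and its clickability is 1 with probability $1/H$ and 0 otherwise. For a slot of bias 1, the Gittins index of a new risky ad is $1/(1+\delta)>1/2$. So with an unlimited supply of both kinds, sorting by this index never shows a safe ad.

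First clicks then arrive at expected rate at most $(k+1)/H$, so unclicked ads earn at most 1 per round. If $J$ ads have been clicked, they earn at most $1+J/k$. The discounted welfare is therefore at most $2+(k+1)/k\le4$, whereas the safe ads would earn $(k+1)/2=\Omega(\sqrt m)$. The index values every discovery as if it would get the top slot.

In this example a different score would do well. With many kinds of risky ads, none does.

**Theorem 6.** *For every integer $d\ge2$ there is a market with $m=d^d$ slots in which every score rule earns at most $128/d$ of the optimal discounted welfare. Thus score rules lose a factor $\Omega(\log m/\log\log m)$.*

*Proof.* Put $b=1/\log_2d$ and $\gamma_j=j^b-(j-1)^b$. Then $\Gamma(j)=j^b$ for $j\le m$, and $\Gamma(d^k)=2^k$ for $k\le d$. Let $H=m$ and $N=2^{d+1}d^2m^2$. For $k=1,\dots,d$ there are $N^k$ ads of type $k$. Each has value $2^{-k}$, and its clickability is 1 with probability $\pi_k=d^k/(2^dm)$ and 0 otherwise.

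We first exhibit a good policy. For each type in turn, spend $m/d$ rounds filling all slots with new ads of that type. Afterwards, show the clicked ads in order of value. The number $J_k$ of clicked ads of type $k$ is a sum of independent Bernoulli variables with mean $d^{k-1}$. So $u=J_k/d^{k-1}$ has $Eu=1$ and $Eu^2\le2$. By concavity,

$$E\,\Gamma(J_k)\ge2^{k-1}E\min\{u,1\}\ge2^{k-1}E[u-u^2/4]\ge2^{k-2}.$$

By (1), each round after the first $m$ earns at least $\sum_k2^{-k-1}E\,\Gamma(J_k)\ge d/8$. Since $\delta^m\ge1/4$, the discounted welfare is at least $d/32$.

Now fix a score rule. No round earns more than $2^d$, so the rounds after the first $dm$ contribute at most $\delta^{dm}2^d\le1$. Consider the first $dm$ rounds.

All never-shown ads of a type have the same score, which does not change over time. Among the types for which this score is highest, let $k$ be the largest. At least $N^k/2\ge m$ ads of type $k$ remain unshown throughout. Hence no type with a lower initial score is ever shown. The types that tie with $k$ contain at most $dN^{k-1}$ ads. The probability that one of these ads is ever shown is at most

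$$dm\cdot dN^{k-1}\cdot\frac{2m}{N^k}=2^{-d}.$$

So all types other than $k$ together contribute at most 1.

An unclicked ad of type $k$ has posterior mean at most $\pi_k$. First clicks on this type therefore arrive at expected rate at most $2^d\pi_k=d^k/m\le1$, and its unclicked ads contribute at most 1. By Jensen's inequality, its clicked ads earn in round $t$ at most
$$2^{-k}(td^k/m)^b=(t/m)^b$$
in expectation. The random round has mean $m$, so by Jensen's inequality again they contribute at most 1. The discounted welfare of the rule is thus at most 4. ∎

The proof uses only the scores of ads that have never been shown. A score rule searches one type of ad long after the slots where that type matters have been filled. The trial schedule of Section 4 moves on, because the marginal worth of that type has fallen.
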